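# Multi-Objective Ranking Using Model Fusion Is Exponentially Less Sample-Efficient Than Label Aggregation in the Worst Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranking model for several objectives can be learned in two basic ways. Label aggregation merges the labels and trains one model. Model fusion trains a separate model per objective and merges their scores, possibly through a second trained model. We determine the worst-case statistical price of fusion, for queries with two products and arbitrary distributions of bounded labels. Let $\mathcal H$ be a class of ranking models with $\ln|\mathcal H|\le d$. Stochastic label aggregation comes within $\varepsilon$ of the best model in $\mathcal H$, for any weighting of the objectives, from $O(d/\varepsilon^2)$ queries. We prove that the best fusion method needs $d\cdot\exp(\Theta(1/\varepsilon))$ queries in the worst case, for two or more objectives, once $d$ is large relative to $1/\varepsilon$ and to the size of the combiner. The lower bound allows arbitrary single-objective learners and a nonlinear combiner trained on all the labels. The upper bound is attained by linear fusion. For three objectives and combiners of polynomial size, we also give sparse linear ranking problems on which label aggregation needs $\mathrm{poly}(1/\varepsilon)$ queries and fusion needs $\exp(\tilde\Omega(1/\varepsilon))$.

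**CCS CONCEPTS**

• Information systems → Learning to rank; • Theory of computation → Sample complexity and generalization bounds.

**KEYWORDS**

multi-objective ranking optimization, model fusion, stochastic label aggregation, lower bounds

## 1 INTRODUCTION

A product search engine is judged by several criteria at once, such as the relevance of its results and the purchases they lead to. A convenient way to build one is to train a model for each criterion and combine the scores at serving time. The models can then be maintained separately, and the tradeoff can be changed without retraining them. This is *model fusion*. The alternative, *label aggregation*, combines the objectives before training.

Carmel, Haramaty, Lazerson and Lewin-Eytan [4] introduced stochastic label aggregation and proved that it reaches Pareto optimal models that deterministic aggregation can miss. They also proposed a *two-phase* method, in which a second model is trained on the scores of the single-objective models. In their experiments linear fusion performed poorly, while the two-phase method performed best. Their theory covers neither of these two methods. It thus leaves open whether training the objectives separately has an inherent cost, or whether better learners and a better combiner can always remove it.

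In this work we show that the cost is inherent, and determine it. We consider $n$ training queries with two products each, and a class of at most $e^d$ ranking models. The *regret* of a method is its shortfall, on a weighted sum of the objectives, relative to the best model in the class. Stochastic label aggregation has regret $O(\sqrt{d/n})$. We prove that the optimal worst-case regret of fusion is

$$\Theta\!\left(\frac{1}{\ln(n/d)}\right),$$

provided that $d$ is large relative to $n/d$ and to the size of the combiner.

Our main result is the lower bound (Theorem 2). It holds already for two objectives with binary labels. The single-objective learners are unrestricted and may output many real-valued scores. The combiner may be a large tree ensemble or a piecewise polynomial rule, trained in any way on all the data. The matching upper bound (Theorem 1) uses one score per objective and a weighted sum, so a second phase improves the worst-case regret by at most a constant factor in this regime. With three objectives, nearly the same lower bound holds for sparse linear rankers even when $n$ is exponential in a power of $d$ (Theorem 3). These are worst-case results, and they do not predict performance on a particular dataset.

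## 2 RELATED WORK

Label aggregation and model aggregation were compared empirically by Kang et al. [13] and by Carmel et al. [4]. Mahapatra et al. [17] treated stochastic label aggregation as a form of linear scalarization. Lukasik et al. [16] characterized the Bayes-optimal rankers under loss aggregation and label aggregation. These works do not bound the sample complexity of fusion.

Wegel et al. [20] obtained polynomial guarantees for a two-stage multi-objective method. They assume that each objective has a Bayes-optimal predictor in a known class, and their second stage is a model of the original features. Omniprediction, decision calibration and related ensembling methods [8, 10, 21] give guarantees for downstream decisions without such an assumption, but they fit all coordinates of the prediction together. Our lower bounds concern models that are fitted separately and then seen only through their scores.

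Kearns et al. [14] and Collina et al. [5] studied parties that exchange predictions while holding different *features*. In our setting every learner sees all the features, and only the labels are divided. Kane et al. [12] bounded the communication needed during training, whereas the procedure that trains our combiner may read the entire sample.

Our proofs use several known ideas. Reusing one message against many inputs of another party is a standard device for simultaneous protocols [1]. The construction for three objectives is inspired by approximately additive maps that drift logarithmically away from linear ones [7, 11]. The upper bound uses the principle that the fit cannot improve at every level of a hierarchy of classes [3, 6], together with optimistic online learning [18] and layerwise Rademacher bounds [2].

## 3 MULTI-OBJECTIVE LEARNING TO RANK

### 3.1 Background

A query $x$ comes with two products, as in the aggregated voice dataset of [4], and $x$ includes the features of both. Each of $k$ objectives gives each product a label in $[0,1]$. Let $y_i\in[-1,1]$ be the $i$-th label of the first product minus that of the second. The training sample consists of $n$ independent draws of $(x,y_1,\dots,y_k)$ from an unknown distribution $\mathcal D$.

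A ranking model $M$ maps queries to $\{\pm1\}$, where $+1$ places the first product on top. Its *gain* on objective $i$ is

$$U_i(M)=\mathbb E[y_iM(x)].$$

The pairwise cost, which charges $|y_i|$ for a wrong order, equals $(\mathbb E|y_i|-U_i(M))/2$. For a probability vector $\alpha$ we write $U_\alpha=\sum_i\alpha_iU_i$. We set $\operatorname{sign}(0)=1$ and $\operatorname{clip}(u)=\max(-1,\min(1,u))$.

### 3.2 Stochastic Label Aggregation

Given $\alpha$ and a class $\mathcal H$, this method [4] draws an index $i\sim\alpha$ independently for each training query and keeps only $y_i$. It returns a model in $\mathcal H$ with the largest empirical gain on the retained labels.

### 3.3 Model Fusion and Two-Phase Model Combination

A *fusion method of size $w$* works in two phases. Both may use $\mathcal H$, $\alpha$ and a shared random seed.

1. Learner $i$ sees all the training queries, but only the labels of objective $i$. It returns an arbitrary map $F_i$ from queries to vectors of real scores. The $k$ maps output at most $w$ scores in total.
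2. A combiner $\Phi$ is chosen as an arbitrary function of the seed and the whole labeled sample. Its value in $\{\pm1\}$ is determined by the signs of at most $2^w$ polynomials, each of degree at most $2^w$, in the scores.

The output is $M(x)=\Phi(F_1(x),\dots,F_k(x))$.

Linear fusion of $k$ scores has size $k$. The two-phase method of [4], with a second-phase tree ensemble having $B$ splits, has size $O(k+\log B)$. If the scores have $b$ bits in total, then *every* combiner gives a method of size at most $b$. There is no restriction on running time.

## 4 THEORETICAL ANALYSIS

### 4.1 Solution concept

Every model of $\mathcal H$ that is not dominated by a mixture of models maximizes $U_\alpha$ for some $\alpha$ [4]. We therefore measure the distance of a trained model from this frontier by its regret,

$$\mathrm{Reg}_\alpha(M)=\max_{h\in\mathcal H}U_\alpha(h)-\mathbb E\,U_\alpha(M),$$

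where the expectation is over the sample and the seed. If the regret exceeds $\varepsilon$, the best model for $\alpha$ beats the trained model, in expectation, by more than $\varepsilon$ on at least one objective.

Throughout, $d\ge1$ is an upper bound on $\ln|\mathcal H|$, and

$$\lambda=\ln(n/d).$$

The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

### 4.2 Reaching the Frontier

We begin with the standard guarantee for label aggregation.

**Proposition 1.** *For all $\mathcal H$, $\mathcal D$ and $\alpha$, stochastic label aggregation has regret at most $\sqrt{2d/n}$.*

*Proof.* The empirical gain $\widehat U(h)$ is an average of $n$ independent variables in $[-1,1]$ with mean $U_\alpha(h)$. The regret is at most $\mathbb E\max_h(\widehat U(h)-U_\alpha(h))$. Hoeffding's lemma and the sub-Gaussian maximal inequality give the bound. □

Fusion also reaches the frontier, at a much slower rate.

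**Theorem 1.** *For every $\mathcal H$ and $n$ with $\lambda\ge1$, there is a single-objective learner with the following property. Run it on each objective with a shared seed, obtaining real-valued scores $F_1,\dots,F_k$ that do not depend on $\alpha$. Then for all $k$, $\mathcal D$ and $\alpha$,*

$$\mathrm{Reg}_\alpha\Big(\operatorname{sign}\sum_i\alpha_iF_i\Big)\le\frac C\lambda .$$

*Proof.* See Appendix A.1. □

### 4.3 Limitations of a Fused Model

Both lower bounds choose the distribution $\mathcal D$, which we call the *instance*, at random. All instances share the same query distribution. There are at most three objectives, and the variables $y_i\in\{\pm1\}$ are independent given the instance and the query. Expectations now include the choice of instance. A lower bound on the average regret implies the same bound for some fixed instance.

We use one fact from information theory. If $\sigma$ is uniform on $\{\pm1\}^J$ and $V$ takes at most $e^B$ values, then

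$$\mathbb E\,\big\|\mathbb E[\sigma\mid V]\big\|_2^2\le 2B. \tag{1}$$

Indeed, Pinsker's inequality gives $\mathbb E\big[\mathbb E[\sigma_j\mid V]^2\big]\le 2I(\sigma_j;V)$, and independence gives $\sum_jI(\sigma_j;V)\le I(\sigma;V)\le B$.

The first limitation applies to every learning method.

**Proposition 2.** *Suppose that, conditionally on the rest of the instance, $(\sigma_u)$ are independent uniform signs and $(e_u)$ are fixed orthogonal functions of the query with $\mathbb E e_u^2\le\mu$. Every model $M$ trained on $n$ queries satisfies*

$$\Big|\mathbb E\Big[M(x)\sum_u\sigma_ue_u(x)\Big]\Big|\le3\sqrt{n\mu}.$$

*Proof.* Condition also on the seed and the training queries. Then $M$ is a function of the labels $V$, which take at most $2^{3n}$ values. By Bessel's inequality, the vector $(\mathbb E_x[Me_u])_u$ has norm at most $\sqrt\mu$. The expectation equals the expected inner product of this vector with $\mathbb E[\sigma\mid V]$. Apply Cauchy–Schwarz and (1). □

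The second limitation is specific to fusion. Suppose that the instance is determined by i.i.d. *states* $\tau_j=(a_j,b_j)$, $j=1,\dots,N$, with law $P$ on a finite set, together with auxiliary variables independent of the states. Suppose also that the objectives form two groups. The label distributions of the first group depend on the states only through $(a_j)$, and those of the second only through $(b_j)$.

Let the test query be a fixed function of a fresh uniform vector $\xi\in\{\pm1\}^N$, and write $M$ for the decision on it. Define the *response* to a state by

$$R(\tau)=\sum_{j=1}^N\mathbb E[M\xi_j\mid\tau_j=\tau].$$

We will often generate the states from richer i.i.d. data, one copy per coordinate. These data affect $M$ only through the states. Hence, for any function $\Psi$ of the data of one coordinate,

$$\mathbb E\Big[M\sum_j\Psi_j\xi_j\Big]=\mathbb E[\Psi R(\tau)]. \tag{2}$$

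Fix a null value $o$ for each of the two parts of a state. For a finite measure $\Lambda$ on states, with total mass $|\Lambda|$, let $\Lambda^\circ$ be the measure obtained by replacing each part by $o$ independently with probability $1/2$. Put

$$\Delta(a,b)=R(a,b)-R(a,o)-R(o,b)+R(o,o).$$

The next proposition shows that the response is nearly additive, even when the combiner is nonlinear.

**Proposition 3.** *Let $M$ be produced by a fusion method of size $w$, and let $\Gamma=C(w+\ln N)$. If $\Lambda^\circ\le P$, then*

$$\int|\Delta|\,d\Lambda\le\Gamma\,(N|\Lambda|)^{1/4}.$$

*Proof.* Generate the states as follows. Mark each coordinate independently with probability $|\Lambda|$. A marked coordinate $j$ draws a template from $\Lambda/|\Lambda|$ and independent uniform signs $s_j,s'_j$. Its first part is replaced by $o$ if $s_j=-1$, and its second part if $s'_j=-1$. Unmarked coordinates draw from the normalized measure $P-\Lambda^\circ$.

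Let $J$ be the marked set, and let $c_j$ be the sign of $\Delta$ at the template of $j$. By (2),

$$\frac14\int|\Delta|\,d\Lambda=\mathbb E\Big[M\sum_{j\in J}c_js_js'_j\xi_j\Big]. \tag{3}$$

Generate each training label by comparing its conditional mean with an independent uniform variable on $[-1,1]$. Condition on all randomness except $s,s',\xi$, and assume $J\ne\emptyset$. The scoring maps of the first group are now determined by $s$, and those of the second by $s'$. The combiner may depend on both.

Choose a power of two $q$ with $|J|\le q^2\le4|J|$, an injection $j\mapsto(u_j,v_j)$ of $J$ into $[q]^2$, and a Hadamard matrix $H$ of order $q$. For $\mu,\nu\in[q]$ let

$$s^\mu_j=s_jH_{\mu u_j},\qquad s'^\nu_j=s'_jH_{\nu v_j}.$$

Each pair $(s^\mu,s'^\nu)$ has the same law as $(s,s')$, so we may average (3) over these $q^2$ pairs. Fix $s,s'$, and let $V_{\mu\nu}(\xi)$ be the decision of the model trained under $(s^\mu,s'^\nu)$.

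There are only $q$ versions of each score. The array $V$ is therefore determined by the signs of at most $q^22^w$ polynomials of degree at most $2^w$ in $qw$ real variables. By Warren's theorem [19], in the form given in [9], $m\ge v$ polynomials of degree at most $D$ in $v$ variables have at most $(8eDm/v)^v$ sign patterns in $\{-,0,+\}^m$. Thus $V$ takes at most $e^B$ values, where

$$B=qw\ln(8e\,4^wq)=O\big(q(w+\ln N)^2\big).$$

Let $g=\mathbb E[\xi_J\mid V]$. Cauchy–Schwarz and the orthogonality of $H$ give

$$
\frac1{q^2}\sum_{\mu,\nu}\mathbb E\Big[V_{\mu\nu}\sum_{j\in J}c_js^\mu_js'^\nu_j\xi_j\Big]
\le\mathbb E\Big[\frac1{q^2}\sum_{\mu,\nu}\Big(\sum_{j\in J}c_js^\mu_js'^\nu_jg_j\Big)^2\Big]^{1/2}
=\big(\mathbb E\|g\|_2^2\big)^{1/2}.
$$

By (1), this is at most $\sqrt{2B}=O\big((w+\ln N)|J|^{1/4}\big)$. Finally, $\mathbb E|J|^{1/4}\le(N|\Lambda|)^{1/4}$ by Jensen's inequality. □

### 4.4 Sub-Optimality of Model Fusion

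#### 4.4.1 Two Objectives

**Theorem 2.** *Let $k\ge2$, $\lambda\ge C$ and $d\ge(w\lambda)^{C\lambda}$. There is a class $\mathcal H$ with $\ln|\mathcal H|\le d$ such that every fusion method of size $w$, on some distribution with binary labels, has*

$$\mathrm{Reg}_\alpha\ge\frac c\lambda\qquad\text{at }\alpha=(\tfrac12,\tfrac12,0,\dots,0).$$

The construction hides a simple signal among components that cancel between the two objectives. These components have about $\lambda$ levels of complexity, and the top level cannot be learned. The first learner sees the components on only part of the query space, so it confuses adjacent levels. The second learner does not know which part this is. As a result, they cannot agree on which components to discard.

*Proof.* We may assume $k=2$. Further objectives receive zero labels, and the first learner can simulate their learners.

**Parameters.** Set

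$$\eta=\tfrac1{200},\quad L=\lceil2\lambda\rceil,\quad m=3L,\quad p=\eta^2/L^2,\quad\gamma=\eta^2p,\quad\delta=\eta^2/L.$$

Let $G=\mathbb F_2^r$ and $N=|G|-1$, where $r$ is the least positive integer with $N^{1/4}\ge6\Gamma/\gamma^2$. Then $Np\ge1$ and $N\le(wL)^{O(1)}$. We index the $N$ coordinates by $j\in G\setminus\{0\}$.

Let $Z=[B]\times G^m$, where $B$ is the largest integer with $3N|Z|4^{-L}\le d$. The assumption on $d$ gives $B\ge1$, so $d\le6N|Z|4^{-L}$. Since $e^\lambda\le\gamma^22^L/6$ for large $\lambda$,

$$n\le\gamma^2N|Z|\,2^{-L}. \tag{4}$$

**The instance.** A query $(z,\xi)$ is uniform on $Z\times\{\pm1\}^N$, with $z=(z_0,z_1,\dots,z_m)$. *Block* each pair $(\ell,v)\in[m]\times G$ independently with probability $1/m$, and let

$$A=\{z:\text{no pair }(\ell,z_\ell),\ \ell\in[m],\text{ is blocked}\}.$$

Every $z$ lies in $A$ with probability $\pi=(1-1/m)^m\ge1/4$.

The *$j$-cell* of $z$ consists of the $2^m$ points obtained by adding $j$ to any subset of $z_1,\dots,z_m$. For each $j$, these cells partition $Z$. Independently for each $j$ and each $j$-cell, and independently of the blocking, draw:

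- a *kind*, according to Table 1;
- a *level* $t$, equal to $L$ for the signal kind and uniform on $\{L,\dots,2L\}$ otherwise;
- a uniform set $T\subseteq[m]$ of size $t$;
- a uniformly random $\pm1$-valued function $\beta$ on the cell that depends only on $(z_\ell)_{\ell\in T}$.

Thus $\beta$ consists of $2^t$ independent signs. The kind determines two coefficient functions on the cell.

**Table 1: Theorem 2, coefficients on a $j$-cell**

| Kind | Probability | $\theta_{1,j}$ | $\theta_{2,j}$ |
|---|---|---|---|
| paired | $1-p-3\gamma$ | $-\beta$ | $\beta$ |
| signal | $p$ | $0$ | $\beta$ |
| first | $\gamma$ | $-\beta$ | $0$ |
| second | $\gamma$ | $0$ | $\beta$ |
| empty | $\gamma$ | $0$ | $0$ |

Put $X_i=\frac{\eta}{\sqrt N}\sum_j\theta_{i,j}(z)\xi_j$. The labels are defined by

$$\mathbb E[y_1\mid z,\xi]=\begin{cases}\operatorname{clip}X_1,&z\in A,\\1,&z\notin A,\end{cases}\qquad\mathbb E[y_2\mid z,\xi]=\operatorname{clip}X_2 .$$

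**The class.** Let $S$ be the part of $X_2$ contributed by the signal kind. Let $h^*$ equal $\operatorname{sign}S$ on $A$ and $+1$ outside $A$. The class $\mathcal H$ consists of all models $h^*$ that can arise.

Such a model is specified by the blocked pairs and by at most $1+m+2^L\le2^{L+1}$ bits for each of the $N|Z|8^{-L}$ cells. Hence

$$\ln|\mathcal H|\le m(N+1)+2N|Z|4^{-L}\le3N|Z|4^{-L}\le d.$$

**Reduction to the signal.** Let $g=\mathbb E[y_1+y_2\mid z,\xi]$. Outside $A$ we have $g\ge0$, so $(h^*-M)g\ge0$ there.

Now condition on $z\in A$, which does not affect the coefficients. The variable $S$ is a sum of independent symmetric terms, with $\mathbb ES^2=\delta^2$ and $\mathbb ES^4\le(3+1/(Np))\delta^4\le4\delta^4$. Hölder's inequality gives $\mathbb E|S|\ge\delta/2$.

The paired terms cancel, so $\mathbb E(X_1+X_2-S)^2=2\eta^2\delta^2$. Moreover, $g=\operatorname{clip}X_2-\operatorname{clip}(-X_1)$ lies between $0$ and $X_1+X_2$. It equals $X_1+X_2$ unless some $|X_i|>1$, which has probability at most $2\eta^2$. Cauchy–Schwarz now gives $\mathbb E|g-S|\le3\eta\delta$. The average regret is therefore at least

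$$\frac12\,\mathbb E[(h^*-M)g]\ \ge\ \frac\pi2\Big(\frac\delta2-6\eta\delta-\mathbb E[MS\mid z\in A]\Big). \tag{5}$$

**Additivity.** Fix $z$ and condition on $z\in A$. Identify the $j$-cell of $z$ with $\{0,1\}^m$, placing $z$ at the origin, and let

$$D_j=\{\ell:(\ell,z_\ell+j)\text{ is blocked}\}.$$

The part of this cell that lies in $A$ is the subcube on which the coordinates in $D_j$ vanish. Define the state $\tau_j=(a_j,b_j)$ by

$$a_j=(D_j,\ \theta_{1,j}\text{ on this subcube}),\qquad b_j=\theta_{2,j}\text{ on the whole cell}.$$

The null values are $(\emptyset,0)$ and $0$. Different $j$ involve different pairs $(\ell,v)$, so the states are i.i.d. The sets $D_j$ determine $A$. Treating the data of all other cells as auxiliary, the first objective depends on the states only through $(a_j)$, and the second only through $(b_j)$. We are thus in the setting of Proposition 3.

Let $P_a,P_b$ be the marginals of the state law $P$. The law $P_a$ is a mixture of the laws of $a$ under the kinds *first* and *empty*. Both have $b=o$, so $P_a\otimes\delta_o\le P/\gamma$. The law $P_b$ is a mixture of the laws of $b$ under *second*, *signal* and *empty*. Under each of these, $a=o$ with probability $\pi$, independently of $b$. Hence both $\delta_o\otimes P_b$ and $\delta_{(o,o)}$ are at most $4P/\gamma$.

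It follows that $P^\circ\le3P/\gamma$. Proposition 3 with $\Lambda=\gamma P/3$ gives

$$\mathbb E_P|\Delta|\le3\Gamma N^{1/4}/\gamma. \tag{6}$$

**A weight that neither learner can detect.** We omit the index $j$. Let $\kappa=\Pr[|D|=1]\ge1/e$. When $D=\{\ell\}$, put

$$W=\frac{m(L+1)}{\kappa}\left(\frac{\mathbf 1\{\ell\notin T,\ t<2L\}}{m-t}-\frac{\mathbf 1\{\ell\in T,\ t>L\}}{t}\right),$$

and otherwise put $W=0$. Then $|W|\le3eL$. Define

$$\Psi=\beta(z)\left(\frac{\mathbf 1\{\text{signal}\}}{p}-\frac{(L+1)\,\mathbf 1\{\text{second},\ t=2L\}}{\gamma}-\frac{W\,\mathbf 1\{\text{paired}\}}{1-p-3\gamma}\right). \tag{7}$$

We claim that $\mathbb E[\Psi f(a)]=\mathbb E[\Psi f(b)]=0$ for every function $f$.

Consider $f(a)$ first. The first two terms of (7) contribute zero, since for those kinds $\beta(z)$ is a uniform sign independent of $a$. For the third term, fix $D=\{\ell\}$ and match each $T\not\ni\ell$ of size $L\le t<2L$ with $T\cup\{\ell\}$. The restriction of $\beta$ to the subcube has the same law under these two sets, and so does $(a,\beta(z))$. Their contributions cancel because

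$$(m-t)\binom mt=(t+1)\binom m{t+1}.$$

For $f(b)$, averaging over $D$ gives

$$\mathbb E[W\mid T,\beta]=(L+1)\big(\mathbf 1\{t=L\}-\mathbf 1\{t=2L\}\big).$$

Write $e_t=\mathbb E[\beta(z)f(\beta)\mid t]$. The three terms of (7) contribute $e_L$, $-e_{2L}$ and $-(e_L-e_{2L})$, which sum to zero. This proves the claim.

Since $R-\Delta$ is a function of $a$ plus a function of $b$, the claim gives $\mathbb E[\Psi R]=\mathbb E[\Psi\Delta]$. Also $|\Psi|\le2L/\gamma$. By (2), (6) and the choice of $N$,

$$\mathbb E\Big[M\sum_j\Psi_j\xi_j\Big]\le6L\Gamma N^{1/4}/\gamma^2\le L\sqrt N. \tag{8}$$

**Conclusion.** Average (8) over $z$, and consider the three terms of (7) separately.

The first term contributes $\frac{\sqrt N}{\eta p}\,\mathbb E[MS\mid z\in A]$.

The third term has coefficients bounded by $10L$ and independent of $\xi$. It contributes at most $10L\sqrt N$ in absolute value.

For the second term we apply Proposition 2 to the signs defining the functions $\beta$ of kind *second* and level $2L$. Each such sign belongs to a coordinate $j$ and a set $Q$ of $2^{m-2L}=2^L$ points. The functions $\xi_j\mathbf 1\{z\in A\cap Q\}$ are orthogonal, with squared norm at most $2^L/|Z|$. By (4), the contribution in absolute value is at most

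$$\frac{L+1}{\gamma\pi}\cdot3\sqrt{n2^L/|Z|}\le24L\sqrt N.$$

Together these give $\mathbb E[MS\mid z\in A]\le35\eta pL=35\eta\delta$. By (5), the average regret is at least $\delta/32=\Omega(1/\lambda)$. □

#### 4.4.2 Three Objectives

Theorem 2 uses a specially built class, with $d$ at least exponential in $\lambda$. A third objective allows a standard class and a polynomial $d$, at a small cost in the rate.

**Theorem 3.** *Let $k\ge3$, $\lambda\ge C$ and $d\ge(w\lambda)^C$. There is a class $\mathcal H$ of sparse linear rankers with $\ln|\mathcal H|\le d$ such that every fusion method of size $w$, on some distribution with binary labels, has*

$$\mathrm{Reg}_\alpha\ge\frac{c}{\lambda\sqrt{\ln\lambda}}\qquad\text{at }\alpha=(\tfrac13,\tfrac13,\tfrac13,0,\dots,0).$$

*Proof.* See Appendix A.2. □

**Corollary 1.** *Let $\varepsilon>0$ be sufficiently small.*

1. *For $w\ge k\ge2$ and all $d\ge d_0(w,\varepsilon)$, the number of queries that the best fusion method of size $w$ needs for regret $\varepsilon$ is $d\cdot\exp(\Theta(1/\varepsilon))$, in the worst case over $\mathcal H$, $\mathcal D$ and $\alpha$.*
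2. *For $k\ge3$ and $w\le\mathrm{poly}(1/\varepsilon)$, there is a class of sparse linear rankers on which stochastic label aggregation needs $\mathrm{poly}(1/\varepsilon)$ queries, while every fusion method of size $w$ needs $\exp\big(\Omega(\varepsilon^{-1}/\sqrt{\ln(1/\varepsilon)})\big)$ in the worst case.*

*Proof.* A method may ignore part of its sample, so a lower bound for $n$ queries also holds for fewer. Part 1 follows from Theorems 1 and 2 with $\lambda=\Theta(1/\varepsilon)$. For Part 2, apply Theorem 3 with $\lambda$ a small multiple of $\varepsilon^{-1}/\sqrt{\ln(1/\varepsilon)}$ and $d=(w\lambda)^{O(1)}$, and compare with Proposition 1. □

**Discussion:** Some bound on the size is necessary. Without one, a score could encode the whole query, and the combiner could run label aggregation itself.

It also matters that the individual objectives are allowed to be complicated. If each $\mathbb E[y_i\mid x]$ can be estimated to mean absolute error $\varepsilon$, linear fusion of the estimates has regret at most $2\varepsilon$. In our instances each objective is complicated, but a simple model does well on their average. Label aggregation benefits from this cancellation because it happens before training. Separate learners must first simplify their objectives, and the errors they introduce no longer cancel.

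## 5 SUMMARY

We compared model fusion with stochastic label aggregation for queries with two products. When the model class is large relative to the accuracy and to the size of the combiner, the worst-case sample complexity of fusion is $d\cdot\exp(\Theta(1/\varepsilon))$, against $O(d/\varepsilon^2)$ for label aggregation. Linear fusion attains this order, and a trained second phase does not improve on it. With three objectives, a nearly exponential gap appears already for sparse linear rankers with $d=\mathrm{poly}(1/\varepsilon)$.

Two questions remain open: whether two objectives admit a superpolynomial gap when $d=\mathrm{poly}(1/\varepsilon)$, and whether the factor $\sqrt{\ln\lambda}$ in Theorem 3 can be removed.

## A APPENDIX

### A.1 Proof of Theorem 1

**Theorem (1, restated).** *For $\lambda\ge1$, separately trained scores that do not depend on $\alpha$ can be fused linearly with regret $O(1/\lambda)$ for every $\alpha$.*

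*Proof.* Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the empirical inner product and norm, averaged over the $n$ training queries. Set $L=\lceil\lambda/5\rceil$.

Let $K_0$ be the symmetric convex hull of $\mathcal H\cup\{1\}$, and let $K_{t+1}$ be the symmetric convex hull of $K_t\cup\{|u|:u\in K_t\}$. All these functions are bounded by $1$. For $b\ge0$,

$$u\in bK_t\quad\Longrightarrow\quad\operatorname{clip}u\in2bK_{t+1}. \tag{9}$$

For $b\le1$ clipping does nothing, and for $b>1$ we use $\operatorname{clip}u=(|u+1|-|u-1|)/2$.

**The learner.** Set $(f_{i,0},c_{i,0})=(0,0)$. For $t=1,\dots,L$, let $(f_{i,t},c_{i,t})$ minimize

$$J_{i,t}(f,c)=\tfrac12\|y_i-f\|^2+2^{-t}c$$

over the convex cone $\{(f,c):c\ge0,\ f\in cK_t\}$. A minimizer exists because the restriction of $K_t$ to the sample is compact. The seed chooses independent uniform $t\in\{0,\dots,L-1\}$ and $\zeta\in[-1,1]$. Learner $i$ returns

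$$F_i=\sum_{r=1}^tf_{i,r}+f_{i,t}-\zeta.$$

**Properties of the fits.** For $v\in bK_t$, adding a small positive multiple of $(\pm v,b)$ to the minimizer stays in the cone. Hence, for $t\ge1$,

$$|\langle y_i-f_{i,t},v\rangle|\le2^{-t}b. \tag{10}$$

Let $V_t=J_{i,t}(f_{i,t},c_{i,t})$. The pair at level $t$ is feasible at level $t+1$, so strong convexity in $f$ gives

$$V_t-2^{-t-1}c_{i,t}\ge V_{t+1}+\tfrac12\|f_{i,t+1}-f_{i,t}\|^2.$$

Summing, and using $V_0\le1/2$ and $V_L\ge0$, we obtain

$$\sum_{t=0}^{L-1}\Big(2^{-t}c_{i,t}+\|f_{i,t+1}-f_{i,t}\|^2\Big)\le1. \tag{11}$$

Let $y,f_t,c_t$ be the $\alpha$-averages of $y_i,f_{i,t},c_{i,t}$. By convexity, $f_t\in c_tK_t$, and (10) and (11) also hold for these averages.

**Empirical regret.** Put $S_t=f_1+\dots+f_t$ and $\varphi_t=\operatorname{clip}(S_t+f_t)$. Since $\mathbb E_\zeta\operatorname{sign}(u-\zeta)=\operatorname{clip}u$, the fused decision averaged over the seed is $\bar\varphi=\frac1L\sum_{t<L}\varphi_t$.

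The function $\psi(u)=\max_{|q|\le1}(qu-q^2/2)$ is convex, and its derivative is $\operatorname{clip}$, which is $1$-Lipschitz. Smoothness and then convexity give, pointwise,

$$
\begin{aligned}
\psi(S_{t+1})&\le\psi(S_t+f_t)+\varphi_t(f_{t+1}-f_t)+\tfrac12(f_{t+1}-f_t)^2\\
&\le\psi(S_t)+\varphi_tf_{t+1}+\tfrac12(f_{t+1}-f_t)^2.
\end{aligned}
$$

For $h\in\mathcal H$ we have $\psi(S_L)\ge hS_L-\frac12$. Summing over $t$ and using (11),

$$\sum_{t<L}\langle f_{t+1},h-\varphi_t\rangle\le1.$$

We now replace $f_{t+1}$ by $y$. By (9), $\varphi_t\in2b_tK_{t+1}$, where $b_t=c_1+\dots+c_t+c_t$. By (11), $\sum_{t<L}2^{-t}b_t\le3$. So by (10) the replacement costs at most $\sum_{t<L}2^{-t-1}(1+2b_t)\le4$. Therefore

$$\langle y,h-\bar\varphi\rangle\le5/L.$$

The bound on $\sum 2^{-t}b_t$ also shows that $\bar\varphi\in3\cdot2^LK_L$.

**Generalization.** With independent uniform signs $\sigma_r$, let

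$$\rho_t=\mathbb E\sup_{u\in K_t}\Big|\frac1n\sum_{r=1}^n\sigma_r\,y^{(r)}u(x^{(r)})\Big|.$$

Taking symmetric convex hulls does not change such a supremum, so $\rho_0\le\sqrt{2\ln(2|\mathcal H|+2)/n}\le\sqrt{6d/n}$. The contraction inequality [15, Theorem 4.12] states that applying $1$-Lipschitz maps that vanish at zero to the coordinates increases such an average by a factor of at most $2$. Hence $\rho_{t+1}\le3\rho_t$.

By symmetrization, the expected largest deviation between empirical and true gain on $K_L$ is at most $2\rho_L$. Since $h-\bar\varphi\in4\cdot2^LK_L$,

$$\mathrm{Reg}_\alpha\le\frac5L+20\cdot6^Le^{-\lambda/2}=O(1/\lambda).\qquad\square$$

### A.2 Proof of Theorem 3

**Theorem (3, restated).** *If $k\ge3$, $\lambda\ge C$ and $d\ge(w\lambda)^C$, then fusion methods of size $w$ have worst-case regret $\Omega(1/(\lambda\sqrt{\ln\lambda}))$ on a class of at most $e^d$ sparse linear rankers.*

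*Proof.* As before, we may assume $k=3$. Set

$$L=\lceil2\lambda\rceil,\quad s=\Big\lfloor\frac d{2L}\Big\rfloor,\quad N=3sL4^L,\quad\gamma=L^{-3},\quad\sigma^2=\frac1{8\ln L},\quad\delta=\frac{\sigma}{5L}.$$

The assumptions give $n\le s3^L$ and $s\ge\Gamma^4L^{13}$. Below, $o(\cdot)$ refers to $L\to\infty$, uniformly in the other parameters and in the method.

A query is a uniform $\xi\in\{\pm1\}^N$, and its products have feature vectors $\xi$ and $-\xi$. The class consists of the rankers $\operatorname{sign}(v\cdot\xi)$, where $v\in\{0,\pm1\}^N$ has at most $s$ nonzero entries. Thus $\ln|\mathcal H|\le s\ln(2eN/s)\le2sL\le d$.

**The instance.** Let $\rho=(1+1/L)/2$ and $r_\ell=\delta\rho^\ell/\sqrt s$. We use the following templates in $\mathbb R^3$:

- At level $0$, the vector $(r_0,r_0,r_0)$, with weight $N_0=s$.
- At level $1\le\ell\le L$, the three permutations of $(r_{\ell-1},-r_\ell,-r_\ell)$, each with weight $N_\ell=3sL(2/\rho)^{\ell-1}$.

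The total weight is at most $N$, and $N_\ell\ge s4^\ell$. Write $N_v$ for the weight of a template $v$.

Independently for each $j$, choose template $v$ with probability $N_v/N$, and the zero vector with the remaining probability. Multiply it by a uniform sign. Then, with probability $\gamma$, *thin* the coordinate by erasing each of the three entries independently with probability $1/2$. Call the result $\theta_j$, and set

$$X_i=\sum_j\theta_{j,i}\xi_j,\qquad\mathbb E[y_i\mid\xi]=\operatorname{clip}X_i.$$

The variance satisfies

$$\mathbb EX_i^2\le\delta^2+3\sum_{\ell\ge1} N_\ell r_{\ell-1}^2\le\delta^2(1+9eL^2)\le\sigma^2.$$

The summands of $X_i$ are independent, symmetric and bounded by $r_0\le2\sigma^2$. Thus $\mathbb Ee^{uX_i}\le e^{u^2\sigma^2}$ for $u=1/(2\sigma^2)$, which yields

$$\mathbb E|X_i-\operatorname{clip}X_i|\le4\sigma^2e^{-1/(4\sigma^2)}\le L^{-2}=o(\delta). \tag{12}$$

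**A good model.** Let $J$ consist of the first $s$ unthinned level-$0$ coordinates, or all of them if there are fewer. Then $|J|/s\to1$ in probability. The model $h^*=\operatorname{sign}\sum_{j\in J}\operatorname{sign}(\theta_{j,1})\xi_j$ lies in $\mathcal H$. Hölder's inequality with the fourth moment gives $\mathbb E[h^*X_i]\ge r_0\,\mathbb E\sqrt{|J|/3}$. By (12), $\mathbb EU_i(h^*)\ge\delta/2$ for each $i$ when $L$ is large.

**The fused model.** By (12), it suffices to show that $\mathbb E[M(X_1+X_2+X_3)]=o(\delta)$. The thinned coordinates contribute at most $3\sigma\sqrt\gamma=o(\delta)$.

Take $\theta_j$ as the state, and put $u(v)=(R(v)-R(-v))/(2N)$. By (2), the unthinned coordinates contribute $(1-\gamma)\Sigma$, where

$$\Sigma=\sum_{\text{templates }v}N_v(v_1+v_2+v_3)\,u(v).$$

Every thinned version of $\pm v$ has probability at least $\gamma N_v/(16N)$. Apply Proposition 3 to point masses of this weight. First use $\pm v$, separating objective 1 from objectives 2 and 3. Then use $\pm(0,v_2,v_3)$, separating objectives 1 and 2 from objective 3. With $\mathbf e_i$ the standard basis vectors, this gives

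$$\Big|u(v)-\sum_{i=1}^3u(v_i\mathbf e_i)\Big|\le16\,\Gamma(\gamma N_v)^{-3/4}. \tag{13}$$

The coefficient $N_v(v_1+v_2+v_3)$ equals $3\delta\sqrt s$ at level $0$ and $-3\delta\sqrt s\,2^{\ell-1}$ at level $\ell\ge1$. Since $N_\ell\ge s4^\ell$, substituting (13) in $\Sigma$ causes a total error of $O(\delta\Gamma\gamma^{-3/4}s^{-1/4})=O(\delta/L)$.

Let $u_\ell=\sum_iu(r_\ell\mathbf e_i)$. As $u$ is odd, the resulting sum telescopes:

$$\Sigma=3\delta\sqrt s\Big(u_0-\sum_{\ell=1}^L2^{\ell-1}(u_{\ell-1}-2u_\ell)\Big)+o(\delta)=3\delta\sqrt s\,2^Lu_L+o(\delta).$$

It remains to bound $u_L$. Let $J_i=\{j:\theta_j=\pm r_L\mathbf e_i\}$, so that $\mathbb E|J_i|\ge\gamma N_L/8$. Given $J_i$ and all other coordinates, the signs on $J_i$ are independent and uniform. Proposition 2 with the functions $\xi_j$, together with (2), gives

$$\mathbb E|J_i|\cdot|u(r_L\mathbf e_i)|\le3\sqrt n.$$

Hence $|u_L|\le72\sqrt n/(\gamma s4^L)$. Using $n\le s3^L$,

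$$|\Sigma|\le216\,\delta L^3(\sqrt3/2)^L+o(\delta)=o(\delta).$$

The average regret is therefore at least $\delta/2-o(\delta)=\Omega\big(1/(\lambda\sqrt{\ln\lambda})\big)$. □
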